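# Sharp Projection Complexity of Generalized Sliced Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Sliced Probability Metrics (GSPMs) compare two distributions through random, possibly nonlinear, one-dimensional slices. We ask how many slices the nonlinearity saves. For the generalized sliced Cramér distance in fixed dimension $d\ge2$, we determine, up to constants, the number of slices needed to estimate any discrepancy of size at least $\delta$ within a constant factor. This number is $\delta^{-2(d-1)/d}$ for linear slices, $\delta^{-2d/(d+2)}$ for homogeneous polynomials of odd degree at least three (away from the origin), and $\delta^{-2(d-1)/(d+1)}$ for general polynomials of degree at least two. In the plane, homogeneous polynomials therefore save nothing, while quadratics do. Among all slices with Lipschitz gradients that define an equally strong metric, quadratics are optimal. We then find the optimum for every Hölder exponent of the gradient. If the gradient is only bounded in mean square, the optimum drops to $(\log 1/\delta)^{(d-1)/2}$, and it is attained by explicit multiscale slices whose GSPM is arbitrarily close to the energy distance.

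## 1 Introduction

A sliced distance is an average over infinitely many one-dimensional comparisons, of which an algorithm performs only a few. If the difference between two distributions is visible only in rare slices, the algorithm misses it. The number of slices needed to avoid this is known as the projection complexity (Deshpande et al., 2019), and reducing it was one motivation for nonlinear slices (Kolouri et al., 2019).

Kolouri et al. (2020) introduced GSPMs and showed that some of them are maximum mean discrepancies (MMDs). The sliced Cramér distance performed best in their MNIST experiment. They also compared linear slices with homogeneous quintic ones, drawing one slice per iteration, and their analysis of gradient flows requires slices with bounded, Lipschitz gradients. This suggests two questions. Do their polynomials need fewer slices than linear functions? How many slices does their regularity condition cost?

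The estimates we know of do not settle these questions. Nadjahi et al. (2020) bound the Monte Carlo error of a sliced divergence by the variance across slices, which is the quantity at issue here. Hertrich et al. (2024, 2025) bound the error of linear slicing for kernels and their gradients, including the relative error of each value of the distance kernel. An MMD is a difference of kernel averages, so such bounds give only an additive error for it. Phillips and Tai (2020) obtain almost relative error for the Gaussian MMD, using a sketch that is not a slicing method. For bounded slices, Chebyshev's inequality shows that $O(\delta^{-2})$ slices suffice, whatever their shape.

In this paper, we answer both questions with matching upper and lower bounds. To our knowledge, these are the first sharp projection complexities for nonlinear slices. All the families we compare define equivalent metrics, so the savings do not come from weakening the distance. The linear case is included as a baseline.

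Several ingredients are borrowed. Our hard instances are thin plates with vanishing moments. They are versions of Knapp's example, and Carlier et al. (2025) and Niles-Weed and Shkrob (2026) used such plates to compare Wasserstein distances with their linearly sliced versions. We adapt the plates to curved slices, in the roughest case through the affine approximation estimate of Dorronsoro (1985). The upper bound for polynomials uses the $L^4$ orthogonality argument of Fefferman (1973) and Córdoba (1979). The multiscale slices resemble the noise of Perlin (1985), and we analyze them with a martingale of the kind used for multiplicative chaos (Kahane, 1985).

## 2 Preliminaries

Let $d\ge2$ and let $\mathcal X\subset\mathbb R^d$ be compact with nonempty interior. Let $p,q$ be probability measures on $\mathcal X$, and put $\mu=p-q$. A *slicing family* $\mathcal F$ is the law of a random $C^1$ function $f:\mathbb R^d\to\mathbb R$. With $Z_\tau=\int e^{-i\tau f}d\mu$, the squared Cramér distance between $f_\#p$ and $f_\#q$ is
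$$
\xi^2(f)=\int_{\mathbb R}\mu(\{f\le t\})^2dt=\frac1\pi\int_0^\infty|Z_\tau|^2\frac{d\tau}{\tau^2}=-\frac12\iint|f(x)-f(y)|\,d\mu\,d\mu. \tag{1}
$$
The associated GSPM is given by $\zeta_{\mathcal F}^2=\mathbb E\,\xi^2(f)$. This is the second example of Kolouri et al. (2020), without smoothing.

Our reference metric is the energy distance $\mathcal E^{1/2}$, where
$$
\mathcal E=\mathcal E(\mu)=-\iint|x-y|\,d\mu\,d\mu=c_d\int|\hat\mu(\omega)|^2|\omega|^{-d-1}d\omega. \tag{2}
$$
See Székely and Rizzo (2013) for (1) and (2). If $f=\theta\cdot\Phi$ for a feature map $\Phi:\mathbb R^d\to\mathbb R^N$, and $\theta$ is uniform on $\mathbb S^{N-1}$ or standard Gaussian, then (1) shows that $\zeta^2_{\mathcal F}$ is a constant multiple of $\mathcal E(\Phi_\#\mu)$.

The constants in $\lesssim$ and $\asymp$ may depend on $d$, $\mathcal X$ and the parameters $m,\alpha,G$ introduced below. They never depend on $p$, $q$ or $\delta$.

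## 3 Projection Complexity of GSPMs

Define $L_{\mathcal F}(\delta)$ as the least $L$ such that independent slices $f_1,\dots,f_L\sim\mathcal F$ satisfy
$$
\mathbb P\Big(\Big|\frac1L\sum_{l=1}^L\xi^2(f_l)-\zeta_{\mathcal F}^2\Big|\le\frac12\zeta_{\mathcal F}^2\Big)\ge\frac34
$$
for every pair $p,q$ with $\mathcal E\ge\delta^2$. By Chebyshev's inequality, $4\varepsilon^{-2}\,\mathbb E\xi^4/\zeta_{\mathcal F}^4$ slices give relative error $\varepsilon$ with this probability. All our upper bounds are bounds on this ratio, so they extend to any accuracy.

We first consider three families $f=\theta\cdot\Phi$ with $\theta$ uniform on the sphere, and attach an exponent $\kappa$ to each.

**First example: linear slices.** Here $\Phi(x)=x$ and $\kappa=d-1$.

**Second example: homogeneous polynomials.** Here $\Phi(x)=(x^\gamma)_{|\gamma|=m}$ with $m\ge3$ odd, as in Kolouri et al. (2020), and $\kappa=d/2$. All these slices have zero gradient at the origin, so for this example we assume $0\notin\mathcal X$.

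**Third example: general polynomials.** Here $\Phi(x)=(x^\gamma)_{0\le|\gamma|\le m}$ with $m\ge2$, and $\kappa=(d-1)/2$.

**Theorem 1.** *In each example, $\zeta_{\mathcal F}^2\asymp\mathcal E$ and $\mathbb E\,\xi^4(f)\lesssim\mathcal E^{\,2-\kappa/(1+\kappa)}$ for all $p,q$. As $\delta\to0$,*
$$
L_{\mathcal F}(\delta)\asymp\delta^{-2\kappa/(1+\kappa)}.
$$

All proofs are in the supplementary material. For $d=2$, the three complexities are $\delta^{-1}$, $\delta^{-1}$ and $\delta^{-2/3}$. Raising the degree never changes the exponent.

The exponents have a geometric explanation. Suppose that $p$ and $q$ differ across a plate of radius $r$ and thickness $h$. A flat slice sees the difference only if it is aligned with the plate within angle $h/r$, which has probability about $(h/r)^{d-1}$. Against linear slices one can take $r\asymp1$. General polynomials look flat only up to $r\asymp\sqrt h$. The zero set of a homogeneous polynomial is a cone, so against that family the plate can keep one long, radial side. In each case the hardest plate is seen with probability about $h^\kappa$.

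## 4 Optimal Slices

We now optimize over slicing families, subject to two conditions with constants $G\ge1$ and $\alpha\in[0,1]$.

**Condition 1.** For all $p,q$, we have $\zeta_{\mathcal F}^2\ge\mathcal E/G$.

**Condition 2.** For all $x,y\in\mathcal X$,
$$
\mathbb E|\nabla f(x)|^2\le G\qquad\text{and}\qquad\mathbb E|\nabla f(x)-\nabla f(y)|^2\le G|x-y|^{2\alpha}.
$$

The first condition asks that the GSPM be as discriminating as linear slicing. Some such requirement is needed, since a deterministic slice has no variance. The second condition with $\alpha=1$ follows from Condition 2 of Kolouri et al. (2020). Put
$$
L^*_\alpha(\delta)=\begin{cases}\delta^{-2\alpha(d-1)/(1+\alpha d)},&0<\alpha\le1,\\[2pt](\log1/\delta)^{(d-1)/2},&\alpha=0.\end{cases}
$$

Our lower bound also covers dependent and deterministic slices, such as quasi-Monte Carlo designs, provided that they are chosen without seeing $p$ and $q$.

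**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds for all small $\delta$. Let $L\le cL^*_\alpha(\delta)$. Let $f_1,\dots,f_L$ have any joint law, with each $f_l$ satisfying Condition 2, and let $c_l\ge0$ be fixed weights with sum one. Then some pair $p,q$ with $\mathcal E\ge\delta^2$ satisfies*
$$
\mathbb P\Big(\sum_lc_l\,\xi^2(f_l)\le\varepsilon\,\mathcal E\Big)\ge1-\varepsilon.
$$
*In particular, Conditions 1 and 2 imply $L_{\mathcal F}(\delta)\gtrsim L^*_\alpha(\delta)$.*

For $\alpha=1$, quadratic polynomials attain this bound by Theorem 1. For $\alpha<1$, we bend a linear slice slightly at many scales. Fix a real $\varphi\in C_c^\infty((-1,1)^d)$ with $\sum_{k\in\mathbb Z^d}\varphi(x-k)^2=1$, and set
$$
f(x)=\theta\cdot x+\sum_{j=1}^J\beta_j2^{-j}g_j(2^jx),\qquad g_j(x)=\sum_{k\in\mathbb Z^d}\theta_{jk}\,\varphi(x-k). \tag{3}
$$
The coordinates of $\theta$ and the $\theta_{jk}$ are independent standard Gaussians. The parameters are
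$$
J=\Big\lceil\frac{2\log_2(1/\delta)}{1+\alpha d}\Big\rceil,\qquad\beta_j=\beta2^{-\alpha j},
$$
where $\beta>0$ is fixed by $\sum_{j=1}^J\beta_j^2=\eta$ for a small constant $\eta$. Evaluating $f$ at a point involves only $O(J)$ coefficients.

**Theorem 3.** *Let $0\le\alpha<1$. There are $G,\eta_0>0$ such that, for $0<\eta\le\eta_0$ and $0<\delta\le1/2$, the family (3) satisfies Conditions 1 and 2, and*
$$
\big|\sqrt{2\pi}\,\zeta_{\mathcal F}^2-\mathcal E\big|\lesssim\eta\,\mathcal E\qquad\text{for all }p,q.
$$
*Moreover, $\mathbb E\xi^4/\zeta^4_{\mathcal F}\lesssim\eta^{-(d-1)/2}L^*_\alpha(\delta)$ whenever $\mathcal E\ge\delta^2$. Hence, for fixed $\eta$, $L_{\mathcal F}(\delta)\asymp L^*_\alpha(\delta)$ as $\delta\to0$.*

Taking $\alpha=0$ shows that the linearly sliced distance can be estimated to any fixed relative accuracy from $O((\log1/\delta)^{(d-1)/2})$ nonlinear slices. Its own slices require a power of $1/\delta$.

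## 5 Conclusion

Nonlinear slices reduce the projection complexity of the sliced Cramér distance, and their regularity determines how large the reduction can be. Homogeneous polynomials are suboptimal among smooth slices, and quadratics are optimal. A polylogarithmic number of slices becomes possible exactly when no Hölder bound is imposed on the gradient.

These are worst-case results in fixed dimension, and they concern estimation of the distance rather than convergence of flows. The slices (3) satisfy their gradient bounds in mean square. We leave open whether almost sure bounds allow the same rates for $\alpha<1$.

## Supplementary Material

### Notation and lemmas

Put $M=2d+3$ and
$$
\rho_s(\omega)=s^{-d}(1+|\omega|/s)^{-M},\qquad w(z)=|z|^{1/4-d/2}(1+|z|)^{(d-M)/2}.
$$
The part of $\mathcal E$ near frequency $\lambda$ is measured by
$$
e_\lambda=\lambda^{-d-1}\int w(\omega/\lambda)|\hat\mu(\omega)|^2d\omega.
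$$
Since $|z|^{d+1}w(z)\le\min(|z|,|z|^{-1/4})$, formula (2) gives
$$
\sum_je_{\lambda_j}\lesssim\mathcal E\qquad\text{whenever }\lambda_{j+1}\ge2\lambda_j. \tag{4}
$$
We also have
$$
\rho_s*w\lesssim w,\qquad\rho_s*w^2\lesssim w^2\qquad(0<s\le1). \tag{5}
$$
Indeed, both functions have the form $u(z)=|z|^{-a}(1+|z|)^{-b}$ with $0\le a<d$ and $0\le b\le M-d$. In the region $|y|\ge|z|/2$, we have $u(y)\lesssim u(z)$. In its complement, $\rho_s(z-y)\lesssim|z|^{-d}(1+|z|)^{d-M}$ and the integral of $u$ is $O(|z|^{d-a})$.

At scale $r$, we write $\mu=\sum_k\mu_k$ with $\mu_k=\varphi(x/r-k)^2\mu$. This piece is supported in the cell $C_k=r(k+[-1,1]^d)$. Let $C_k^*=r(k+[-2,2]^d)$. We keep only the cells that meet $\mathcal X$, and fix $x_k\in C_k\cap\mathcal X$.

**Lemma 1.** *(a) If $|\partial^\gamma a|\le r^{-|\gamma|}$ on $C_k^*$ for $|\gamma|\le M$, then*
$$
\Big|\int a(x)e^{-i\omega\cdot x}d\mu_k\Big|^2\lesssim(\rho_{1/r}*|\hat\mu_k|^2)(\omega).
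$$
*(b) If $\lambda r\ge1$, then $\sum_k\int w(\omega/\lambda)|\hat\mu_k|^2d\omega\lesssim\lambda^{d+1}e_\lambda$.*

*Proof.* For (a), multiply $a$ by a cutoff that equals one on $C_k$ and is supported in $C_k^*$. The product has Fourier transform $O(\rho_{1/r})$, and Cauchy–Schwarz gives the claim.

For (b), rescale to $r=1$ and put $\chi=\varphi^2$. The numbers $\hat\mu_k(\omega)$ are the Fourier coefficients of the $2\pi$-periodization of $y\mapsto\hat\chi(y)\hat\mu(\omega-y)$. Parseval's identity and Cauchy–Schwarz give $\sum_k|\hat\mu_k|^2\lesssim|\hat\chi|*|\hat\mu|^2\lesssim\rho_1*|\hat\mu|^2$. Now use (5). ∎

Let $H=L^2(0,\infty)$. For a random $Y\in H$, write $\|Y\|_4=(\mathbb E\|Y\|_H^4)^{1/4}$. The next lemma underlies both upper bounds.

**Lemma 2.** *Let $\lambda r\ge1$. For each $k$, let $v_k\in\mathbb R^d$, $\Lambda_k\ge0$ and $a_k(\tau,x)$ be random. Assume that*

1. *$|\partial_x^\gamma a_k|\le\Lambda_k\lambda^{-1}(1+\tau/\lambda)^{-M}r^{-|\gamma|}$ on $C_k^*$ for $|\gamma|\le M$;*
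2. *$\mathbb E[\Lambda_k^4\,u(v_k)]\lesssim\int u(v)(1+|v|)^{-M}dv$ for all measurable $u\ge0$, uniformly in $k$.*

*Then $Y_k(\tau)=\int a_k(\tau,x)e^{-i\tau v_k\cdot x}d\mu_k$ satisfies*
$$
\sum_k\|Y_k\|_4^2\lesssim(\lambda r)^{(d-1)/2}e_\lambda.
$$

*Proof.* By Lemma 1(a), $\|Y_k\|_H^2\lesssim\Lambda_k^2\lambda^{-2}\int I(v_k,\omega)|\hat\mu_k(\omega)|^2d\omega$, where
$$
I(v,\omega)=\int_0^\infty(1+\tau/\lambda)^{-2M}\rho_{1/r}(\tau v-\omega)\,d\tau\lesssim\frac{r^{d-1}}{|v|}.
$$
Use this bound for one factor of $I^2$. In the other, substitute $\tau=\lambda t$ and $v=z/t$. This gives
$$
\mathbb E[\Lambda_k^4I(v_k,\omega)^2]\lesssim(r/\lambda)^{d-1}(\rho_{1/(\lambda r)}*U)(\omega/\lambda),
$$
where
$$
U(z)=|z|^{-1}\int_0^\infty(1+t)^{-2M}t^{1-d}(1+|z|/t)^{-M}dt.
$$
Since $(1+|z|/t)(1+t)\ge1+|z|$,
$$
(1+|z|/t)^{-M}\le(t/|z|)^{d-3/2}(1+t)^{M-d}(1+|z|)^{d-M}.
$$
Hence $U\lesssim w^2$. By (5) and Minkowski's integral inequality,
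$$
\|Y_k\|_4^2\lesssim\lambda^{-2}(r/\lambda)^{(d-1)/2}\int w(\omega/\lambda)|\hat\mu_k|^2d\omega.
$$
Sum over $k$ using Lemma 1(b). ∎

**Lemma 3.** *Let $\mathsf K$ vanish on the diagonal and satisfy $|\partial^\gamma\mathsf K(x,y)|\le|x-y|^{1-|\gamma|}$ off it, for $|\gamma|\le2M$. Then $|\iint\mathsf K\,d\mu\,d\mu|\lesssim\mathcal E$.*

*Proof.* On $\mathcal X^2$, write $\mathsf K=\sum_r\mathsf K_r$ over dyadic $r\lesssim1$, where $\mathsf K_r$ is supported in $|x-y|\asymp r$ and $|\partial^\gamma\mathsf K_r|\lesssim r^{1-|\gamma|}$. Applying Lemma 1(a) at scale $r$ in each variable gives
$$
\Big|\iint\mathsf K_r\,d\mu_k\,d\mu_l\Big|\lesssim r\,b_kb_l,\qquad b_k^2=\int\rho_{1/r}|\hat\mu_k|^2\le r^d\int w(r\omega)|\hat\mu_k|^2.
$$
Only pairs with $|k-l|\lesssim1$ contribute. Their sum is $O(e_{1/r})$ by Lemma 1(b), and (4) finishes the proof. ∎

**Lemma 4.** *For measures $\nu$ of total mass zero on a fixed compact subset of $\mathbb R^n$, we have $\mathcal E(\nu)\asymp\|\nu\|^2_{H^{-(n+1)/2}}$. If $\Phi:\mathbb R^d\to\mathbb R^N$ and $\Psi:\mathbb R^N\to\mathbb R^d$ are smooth and $\Psi\circ\Phi$ is the identity on a compact set, then $\mathcal E(\Phi_\#\mu)\asymp\mathcal E(\mu)$ for $\mu$ supported there. The constants depend on the sets and the maps.*

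*Proof.* For $|\omega|\le1$,
$$
|\hat\nu(\omega)|=\Big|\int(e^{-i\omega\cdot x}-1)\,d\nu\Big|\lesssim|\omega|\,\|\nu\|_{H^{-(n+1)/2}}.
$$
With (2), this proves the first claim. For the second we use Klee's shearing trick. The map
$$
(x,z)\mapsto\big(x-\Psi(z+\Phi(x)),\ z+\Phi(x)\big)
$$
is a diffeomorphism of $\mathbb R^{d+N}$ taking $(x,0)$ to $(0,\Phi(x))$ on the given set. Diffeomorphisms preserve Sobolev norms on compact sets up to constants. ∎

For the lower bounds, fix $\psi$ that is the $d$-th derivative of a function in $C_c^\infty(-1,1)$, with $\int|\psi|=2$. Fix a smooth probability density $b$ supported in the unit ball of $\mathbb R^{d-1}$. Given $r>0$ and $0<\vartheta\le1$, put $h=\vartheta r$. The *plate* $\mu_0$ has density
$$
r^{1-d}b(x'/r)\,h^{-1}\psi(x_d/h),\qquad x=(x',x_d).
$$
Its positive and negative parts are probability measures.

**Lemma 5.** *Let $\mu$ be $\mu_0$ rotated uniformly at random and centered at an independent uniform point of $B(x_0,r)$. It is supported in $B=B(x_0,3r)$, and $\mathcal E\asymp r\vartheta^d$. For any continuous $f$, affine $\ell$ and $K\ge1$, there is an event $\Omega$ with $\mathbb P(\Omega)\lesssim(K\vartheta)^{d-1}$ and*
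$$
\mathbb E\big[\xi^2(f)/\mathcal E;\ \Omega^c\big]\lesssim|\nabla\ell|K^{-d}+\frac1{\vartheta r|B|}\int_B|f-\ell|.
$$

*Proof.* We have $\hat\mu_0(\omega)=\hat b(r\omega')\hat\psi(h\omega_d)$ and $|\hat\psi(s)|\lesssim\min(1,|s|^d)$. A uniform unit vector $n$ satisfies $\mathbb P(|n'|\le t)\lesssim t^{d-1}$. Since $\hat b$ decays rapidly,
$$
S(\tau):=\mathbb E|\hat\mu_0(\tau n)|^2\lesssim\min(1,h\tau)^{2d}(r\tau)^{1-d}\le\vartheta^{d-1}.
$$
Thus $\mathcal E\asymp\int_0^\infty S(\tau)\tau^{-2}d\tau\lesssim h\vartheta^{d-1}=r\vartheta^d$. Restricting (2) to $|\omega'|\le1/r$, $|\omega_d|\le1/h$ gives the reverse bound.

If $\nabla\ell=0$, then $\xi(\ell)=0$ and we take $\Omega=\emptyset$. Otherwise, let $n$ be the direction of $\nabla\ell$ in the frame of the plate, and let $\Omega=\{|n'|<K\vartheta\}$. By (1),
$$
\frac{\xi^2(\ell)}{|\nabla\ell|}\lesssim\int_0^\infty(1+r|n'|\tau)^{-2d}h^{2d}\tau^{2d-2}d\tau\lesssim h\Big(\frac{\vartheta}{|n'|}\Big)^{2d-1}.
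$$
Summing over dyadic ranges of $|n'|$ gives $\mathbb E[\xi^2(\ell);\Omega^c]\lesssim|\nabla\ell|\,h\vartheta^{d-1}K^{-d}$.

Finally, put $u_t=1_B(1_{\{f\le t\}}-1_{\{\ell\le t\}})$, so that
$$
\xi^2(f)\le2\xi^2(\ell)+2\int\Big(\int u_t\,d\mu\Big)^2dt.
$$
Apply Plancherel's theorem in the random center, and then average over the rotation:
$$
\mathbb E\Big(\int u_t\,d\mu\Big)^2\lesssim r^{-d}\int|\hat u_t(\omega)|^2S(|\omega|)\,d\omega\lesssim r^{-d}\vartheta^{d-1}\|u_t\|_{L^2}^2.
$$
Since $\int\|u_t\|_{L^2}^2dt=\int_B|f-\ell|$, the lemma follows. ∎

We use such estimates as follows. If $\mathbb P(\Omega_l)\le p_0$ and $\mathbb E[\xi^2(f_l)/\mathcal E;\Omega_l^c]\le\varepsilon'$ for every $l$, then the union bound and Markov's inequality give
$$
\mathbb P\Big(\sum_lc_l\xi^2(f_l)>\varepsilon\mathcal E\Big)\le Lp_0+\varepsilon'/\varepsilon. \tag{6}
$$
If $\mu$ is random and independent of the slices, Fubini's theorem provides a fixed realization of $\mu$ for which (6) holds.

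### Proof of Theorem 1

**Equivalence.** In the first and third examples, a coordinate projection is a left inverse of $\Phi$. In the second, wherever $x_i\ne0$, we recover $x_i$ from $x_i^m$ and then $x_j$ from $x_i^{m-1}x_j$. A partition of unity on $\mathbb R^N$ glues these smooth local inverses. In all cases $D\Phi$ has rank $d$ on $\mathcal X$, and Lemma 4 gives $\zeta^2_{\mathcal F}\asymp\mathcal E$.

**Upper bound.** Since $\xi^2(cf)=c\,\xi^2(f)$ for $c>0$, we may replace $\theta$ by a rotation-invariant vector $\Theta$ with a Schwartz density. This changes $\mathbb E\xi^2$ and $\mathbb E\xi^4$ by constant factors. We take the density proportional to $|\hat u|^2$, where $u$ is smooth, radial and supported in the ball of radius $1/2$. The characteristic function of $\Theta$ then vanishes outside the unit ball.

Let $Q_0=\int_0^1|Z_\tau|^2\tau^{-2}d\tau$ and $Q_\lambda=\int_\lambda^{2\lambda}|Z_\tau|^2\tau^{-2}d\tau$ for $\lambda=1,2,4,\dots$. We claim that
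$$
(\mathbb EQ_0^2)^{1/2}\lesssim\mathcal E,\qquad(\mathbb EQ_\lambda^2)^{1/2}\lesssim\lambda^{\kappa/2}e_\lambda. \tag{7}
$$
For $\tau\le1$, the function $(e^{-i\tau f}-1)/\tau$ has $C^M$ norm $O((1+|\Theta|)^M)$ near $\mathcal X$. The first bound therefore follows from Lemma 4.

For the second, take $r=1$ for linear slices and $r=\lambda^{-1/2}$ otherwise. Put
$$
v_k=\nabla f(x_k),\qquad a_k(\tau,x)=\tau^{-1}1_{[\lambda,2\lambda]}(\tau)\,e^{-i\tau(f(x)-v_k\cdot x)}.
$$
For linear slices the phase $\tau(f-v_k\cdot x)$ vanishes. Otherwise $\lambda r^2=1$, so its derivatives of order $|\gamma|\ge1$ on $C_k^*$ are $O(|\Theta|r^{-|\gamma|})$. The first hypothesis of Lemma 2 thus holds with $\Lambda_k=C(1+|\Theta|)^M$. The second holds because $\Theta$ has a Schwartz density and the surjections $\Theta\mapsto v_k$ have singular values bounded above and below.

Now $Q_\lambda=\|\sum_kY_k\|_H^2$, so
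$$
\mathbb EQ_\lambda^2=\iint\mathbb E\Big|\sum_{k,l}Y_k(\tau)Y_l(\tau')\Big|^2d\tau\,d\tau'.
$$
Fix $\tau,\tau'\in[\lambda,2\lambda]$. The terms $(k,l)$ and $(k',l')$ are orthogonal unless
$$
|\tau\Phi(x)+\tau'\Phi(y)-\tau\Phi(\tilde x)-\tau'\Phi(\tilde y)|\le1 \tag{8}
$$
for some points $x,y,\tilde x,\tilde y$ of $\mathcal X$ in the four respective cells. If each pair is related in this way to at most $D$ pairs, then
$$
\mathbb EQ_\lambda^2\le D\,\mathbb E\Big(\sum_k\|Y_k\|_H^2\Big)^2\le D\Big(\sum_k\|Y_k\|_4^2\Big)^2\lesssim D(\lambda r)^{d-1}e_\lambda^2. \tag{9}
$$

For linear slices there are boundedly many cells, so $D\lesssim1$ and (7) follows. This case does not use (8), so it also holds for Gaussian $\Theta$. The same observation handles bounded $\lambda$ in the other examples.

For general polynomials, put $a(x)=1$ and $u(x)=x$. For homogeneous polynomials and large $\lambda$, split the cells into $2d$ groups, on each of which one signed coordinate is at least $c>0$. By the triangle inequality and symmetry, it suffices to treat the group with $x_1\ge c$. There we put $a(x)=x_1^m$ and $u(x)=(x_2,\dots,x_d)/x_1$. In both cases $(a,u)$ determines $x$ in a bi-Lipschitz way, and the entries of $a$, $au$ and $auu^\top$ are coordinates of $\Phi$.

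To a pair $(x,y)$ associate
$$
T=\frac{\tau a(x)+\tau'a(y)}{\lambda},\qquad t=\frac{\tau a(x)}{\lambda T},
$$
$$
\bar u=t\,u(x)+(1-t)u(y),\qquad z=\sqrt{t(1-t)}\,\big(u(x)-u(y)\big).
$$
Here $T\asymp1$ and $t$ stays in a compact subset of $(0,1)$, so $(x,y)\mapsto(T,t,\bar u,z)$ is bi-Lipschitz. Under (8), the quantities $T$, $T\bar u$ and $T(\bar u\bar u^\top+zz^\top)$ agree for the two pairs up to $O(1/\lambda)=O(r^2)$. Hence so do $T$, $\bar u$ and $zz^\top$. The inequality
$$
|z-\tilde z|\,|z+\tilde z|\le\sqrt2\,\|zz^\top-\tilde z\tilde z^\top\|_F
$$
then gives $\tilde z=\pm z+O(r)$.

Consequently, once $(k,l)$ is fixed and $\tilde t$ is known up to $r$, there are $O(1)$ choices of $(k',l')$. For general polynomials $\tilde t=\tau/(\tau+\tau')$ is known, so $D\lesssim1$. For homogeneous polynomials $D\lesssim1/r=\lambda^{1/2}$. Substituting in (9) gives (7) with $\kappa=(d-1)/2$ and $\kappa=d/2$, respectively.

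For dyadic $\lambda_*\ge1$, the tail $R=\int_{\lambda_*}^\infty|Z_\tau|^2\tau^{-2}d\tau$ satisfies $0\le R\le4/\lambda_*$ and $\mathbb ER\lesssim\mathcal E$. With (7) and (4), this gives
$$
\mathbb E\xi^4\lesssim\lambda_*^\kappa\mathcal E^2+\mathcal E/\lambda_*.
$$
Choosing $\lambda_*\asymp\mathcal E^{-1/(1+\kappa)}$ proves the moment bound. Chebyshev's inequality gives the upper bound on $L_{\mathcal F}$.

**Lower bounds in the first and third examples.** The third example is covered by Theorem 2 with $\alpha=1$, proved independently below.

For linear slices, use Lemma 5 with $\ell=f$, a fixed ball $B\subset\mathcal X$, and $\vartheta=C\delta^{2/d}$, so that $\mathcal E\ge\delta^2$. Fix $\varepsilon$ with $\varepsilon\mathcal E<\zeta_{\mathcal F}^2/2$, and take $K$ to be a large constant. By (6), the estimate falls below $\zeta^2_{\mathcal F}/2$ with probability at least $1/2$ whenever $L\le c\vartheta^{1-d}$. Hence $L_{\mathcal F}(\delta)\gtrsim\delta^{-2(d-1)/d}$.

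**Lower bound in the second example.** Work near an interior point of $\mathcal X$ with $x_1\ne0$, say $x_1>0$. Use the chart $(a,u)$ above, translated so that this point is $(a_0,0)$. Then $f=aP(u)$, where the coefficient vector of the polynomial $P$ is an invertible linear image of $\theta$.

Write $u=(u',u_{d-1})=(\sqrt h\,z,hs)$ with $z\in\mathbb R^{d-2}$, and put $y=(a,z)$. The variable $z$ is absent if $d=2$. Let $\mu$ be the image in $\mathcal X$ of $b_1(y)\psi(s)\,dy\,ds$, where $b_1$ is a fixed smooth probability density supported near $(a_0,0)$.

By Lemma 4, we may estimate $\mathcal E$ in the chart. Restricting (2) to a frequency box with sides $1\times h^{-1/2}\times\dots\times h^{-1/2}\times h^{-1}$ gives
$$
\mathcal E\gtrsim h^{d+1}h^{-(d-2)/2}h^{-1}=h^{1+d/2}.
$$
Put $V=(V_0,V')=\big(P(0)/h,\ \nabla_{u'}P(0)/\sqrt h\big)\in\mathbb R^{d-1}$. Since $N\ge d+1$, a projection of $\theta$ onto $d-1$ dimensions has a bounded density. Therefore
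$$
\mathbb P(|V|\le t)\lesssim t^{d-1}h^{d/2}. \tag{10}
$$

Suppose $|V|\ge K$ for a large constant $K$, and put $F=f/(h|V|)$. Then
$$
F(y,s)=\frac{a(V_0+V'\cdot z)+R(y,s)}{|V|},
$$
where $R$ is a polynomial with bounded coefficients. On the support of $\mu$, it follows that $|\nabla_yF|\gtrsim1$. Moreover $|\partial_y^\gamma\partial_s^nF|\lesssim|V|^{-n}$, because for $n\ge1$ this derivative is $O(h^{n-1}/|V|)$ and $h|V|\lesssim1$.

For smooth $\phi(y,s)$ supported in $y\in\operatorname{supp}b_1$, integration by parts gives
$$
\partial_s\int_{\{F\le t\}}\phi\,dy=\int_{\{F\le t\}}\Big[\partial_s\phi-\operatorname{div}_y\Big(\phi\,\partial_sF\,\frac{\nabla_yF}{|\nabla_yF|^2}\Big)\Big]dy.
$$
Starting from $\phi_0=b_1$, the integrand $\phi_i$ after $i$ applications satisfies $|\partial_y^\gamma\partial_s^n\phi_i|\lesssim|V|^{-i-n}$, by induction. Since $\psi$ is a $d$-th derivative, we obtain $|\mu(\{F\le t\})|\lesssim|V|^{-d}$. This quantity vanishes outside a bounded range of $t$, so
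$$
\xi^2(f)=h|V|\,\xi^2(F)\lesssim h|V|^{1-2d}.
$$
By (10), $\mathbb E[\xi^2(f);|V|\ge K]\lesssim h^{1+d/2}K^{-d}\lesssim K^{-d}\mathcal E$.

Take $h=C\delta^{4/(d+2)}$, so that $\mathcal E\ge\delta^2$, and apply (6) with the events $\{|V|<K\}$. As in the linear case, $L_{\mathcal F}(\delta)\gtrsim h^{-d/2}\asymp\delta^{-2d/(d+2)}$. ∎

### Proof of Theorem 2

We will choose a ball $B=B(x_0,3r)\subset\mathcal X$ independently of the slices, affine functions $\ell_l$, and a number $\Delta$, such that
$$
\mathbb E|\nabla\ell_l|\lesssim1,\qquad\mathbb E\Big[\frac1{r|B|}\int_B|f_l-\ell_l|\Big]\lesssim\Delta. \tag{11}
$$
Given these choices, apply Lemma 5 conditionally with $\vartheta=K\Delta$, which will be at most one for small $\delta$. The right side of (6) is
$$
O\big(L(K^2\Delta)^{d-1}+1/(K\varepsilon)\big).
$$
It is at most $\varepsilon$ if $K$ is a large constant and $L\le c\Delta^{1-d}$. The plate has $\mathcal E\gtrsim r\Delta^d$. It remains to arrange (11) with $\mathcal E\ge\delta^2$ and $\Delta^{1-d}\asymp L^*_\alpha(\delta)$.

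**The case $\alpha>0$.** Fix an interior point $x_0$, and let $\ell_l$ be the first-order Taylor polynomial of $f_l$ there. Condition 2 gives (11) with $\Delta=r^\alpha$. The choice $r=C\delta^{2/(1+\alpha d)}$ has the required properties.

**The case $\alpha=0$.** Fix a ball $B_0$ of radius $3r_0$ with $3B_0\subset\mathcal X$. Let $J=\lceil\log_2(1/\delta)\rceil$. Choose $x_0$ uniformly in $B_0$ and, independently, $r$ uniformly in $\{r_02^{-j}:1\le j\le J\}$.

Subtract from each slice its mean over $3B_0$, and multiply by a cutoff that equals one on $2B_0$ and is supported in $3B_0$. This leaves $\xi$ unchanged on our plates. By Poincaré's inequality, each modified slice $f$ satisfies $\mathbb E\|\nabla f\|_{L^2}^2\lesssim1$.

We now prove the $L^2$ case of Dorronsoro's estimate in the form needed. Define $f^{(r)}$ by the Fourier multiplier $e^{-r^2|\omega|^2}$, and let $\ell_{x_0,r}$ be its first-order Taylor polynomial at $x_0$. The first bound in (11) follows from $\|\nabla f^{(r)}\|_{L^2}\le\|\nabla f\|_{L^2}$. For $|z|\le3$,
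$$
\big|e^{irz\cdot\omega}-e^{-r^2|\omega|^2}(1+irz\cdot\omega)\big|\lesssim\min(r^2|\omega|^2,1).
$$
Plancherel's theorem therefore gives
$$
\sum_rr^{-2}\int\big|(f-\ell_{x_0,r})(x_0+rz)\big|^2dx_0\lesssim\int|\hat f|^2\sum_r\min(r^2|\omega|^4,r^{-2})\,d\omega\lesssim\|\nabla f\|_{L^2}^2.
$$
Average over $z$ and apply Cauchy–Schwarz. This yields (11) with $\Delta=J^{-1/2}$. Every possible plate has $\mathcal E\gtrsim2^{-J}J^{-d/2}$, so $\mathcal E\ge\delta^2$ for small $\delta$. Also $\Delta^{1-d}\asymp L_0^*(\delta)$.

The last assertion of the theorem follows by taking $\varepsilon=1/(4G)$ and using Condition 1. ∎

### Proof of Theorem 3

We may assume $\eta\le1/4$, so that $\beta\le1$.

**The two conditions.** Independence gives $\mathbb E|\nabla f(x)|^2\le d+C\eta$ and
$$
\mathbb E|\nabla f(x)-\nabla f(y)|^2\lesssim\sum_{j=1}^J\beta_j^2\min(1,4^j|x-y|^2)\lesssim|x-y|^{2\alpha}.
$$
This is Condition 2.

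Next, let $W(x,y)=\sum_k(\varphi(x-k)-\varphi(y-k))^2$. This function has bounded derivatives, vanishes to second order on the diagonal, and equals $2$ when $\|x-y\|_\infty\ge2$. Hence $|\partial^\gamma W|\lesssim|x-y|^{2-|\gamma|}$. We have
$$
\mathbb E(f(x)-f(y))^2=|x-y|^2+\sum_{j=1}^J\beta_j^24^{-j}W(2^jx,2^jy),
$$
and the derivatives of the last sum are $O(\eta|x-y|^{2-|\gamma|})$. Therefore
$$
\mathsf K(x,y)=\big(\mathbb E(f(x)-f(y))^2\big)^{1/2}-|x-y|
$$
satisfies $|\partial^\gamma\mathsf K|\lesssim\eta|x-y|^{1-|\gamma|}$ for $|\gamma|\le2M$. Since $f$ is Gaussian, (1) gives $\sqrt{2\pi}\,\zeta^2_{\mathcal F}=\mathcal E-\iint\mathsf K\,d\mu\,d\mu$. Lemma 3 proves the stated comparison, and Condition 1 follows for small $\eta_0$.

**A martingale over scales.** For all $j\ge0$, put $\beta_j=\beta2^{-\alpha j}$, $\lambda_j=2^j/\beta_j$, and
$$
s_j^2=\sum_{i=j+1}^\infty\lambda_i^{-2}\asymp\lambda_j^{-2}.
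$$
For $0\le j\le J$, let $f_{\le j}$ be (3) truncated after scale $j$, and define
$$
X_j(\tau)=\tau^{-1}e^{-s_j^2\tau^2/2}\int e^{-i\tau f_{\le j}}d\mu.
$$
Decomposing $\mu$ at scale $r=2^{-j}$ gives $X_j-X_{j-1}=\sum_kY_{jk}$. Each $Y_{jk}$ has the form in Lemma 2, with $\lambda=\lambda_j$, $v_k=\nabla f_{\le j-1}(x_k)$, and
$$
a_k(\tau,x)=\tau^{-1}e^{-s_j^2\tau^2/2}\,e^{-i\tau(f_{\le j-1}(x)-v_k\cdot x)}\big(e^{-itg_j(2^jx)}-e^{-t^2/2}\big),\qquad t=\tau/\lambda_j.
$$

To check the hypotheses of that lemma, put
$$
\Gamma_k=1+\sum_{i=1}^j2^{(1-\alpha)(i-j)}\|g_i\|_{C^M(2^iC_k^*)}.
$$
Each norm involves boundedly many Gaussian coefficients. Since $\alpha<1$, every moment of $\Gamma_k$ is bounded uniformly in $j$ and $k$. On $C_k^*$, for $1\le|\gamma|\le M$,
$$
\lambda_jr^{|\gamma|}\big|\partial^\gamma(f_{\le j-1}-v_k\cdot x)\big|\lesssim\sum_{i<j}\frac{\lambda_j}{\lambda_i}4^{i-j}\|g_i\|_{C^M(2^iC_k^*)}\le\Gamma_k,
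$$
where the case $|\gamma|=1$ uses the mean value theorem.

The last factor of $a_k$ and its derivatives are $O(t(1+t)^M\Gamma_k^Mr^{-|\gamma|})$. Also $t/\tau=\lambda_j^{-1}$, and the Gaussian factor absorbs all powers of $1+t$. The first hypothesis thus holds with $\Lambda_k=C\Gamma_k^{2M}$.

For the second, write $v_k=\theta+z_k$. The vector $z_k$ is centered Gaussian with variance $O(\eta)$, and $(z_k,\Gamma_k)$ is independent of $\theta$. The hypothesis follows by integrating over $\theta$ and using
$$
e^{-|v-z|^2/2}\lesssim(1+|z|)^M(1+|v|)^{-M}.
$$
Since $\lambda_jr=1/\beta_j\ge1$, Lemma 2 yields
$$
\sum_k\|Y_{jk}\|_4^2\lesssim\beta_j^{-(d-1)/2}e_{\lambda_j}. \tag{12}
$$

Each $g_j(x)$ is a standard Gaussian, so $Y_{jk}$ is centered given $\theta,g_1,\dots,g_{j-1}$. Among the coefficients at scale $j$, it depends only on those $\theta_{jl}$ with $\|l-k\|_\infty\le1$. Restrict $k$ to one of the $3^d$ residue classes modulo $3$. The $Y_{jk}$, ordered first by $j$ and then by $k$, then form a martingale difference sequence in $H$.

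For Hilbert-valued martingale differences $d_i$, the inequality of Burkholder (1988) states that
$$
\Big\|\sum_id_i\Big\|_4\le3\Big(\mathbb E\Big(\sum_i\|d_i\|_H^2\Big)^2\Big)^{1/4}.
$$
By Minkowski's inequality, $\|\sum_id_i\|_4^2\le9\sum_i\|d_i\|_4^2$. Combining this with (12) and (4) gives
$$
\|X_J-X_0\|_4^2\lesssim\beta_J^{-(d-1)/2}\mathcal E.
$$
The term $X_0$ comes from Gaussian linear slices, and $s_0\asymp\beta$. By (7),
$$
\|X_0\|_4^2\lesssim\mathcal E+\sum_{\lambda=1,2,4,\dots}e^{-s_0^2\lambda^2}\lambda^{(d-1)/2}e_\lambda\lesssim\beta^{-(d-1)/2}\mathcal E.
$$

**The remainder.** It remains to bound
$$
R=\pi\xi^2(f)-\|X_J\|_H^2=\int_0^\infty(1-e^{-s_J^2\tau^2})|Z_\tau|^2\tau^{-2}d\tau.
$$
Since $|Z_\tau|\le2$, we have $0\le R\lesssim1/\lambda_J$. Also $\mathbb ER\lesssim\mathcal E$, so $\mathbb ER^2\lesssim\mathcal E/\lambda_J$. For $\mathcal E\ge\delta^2$, we conclude that
$$
\frac{\mathbb E\xi^4}{\zeta_{\mathcal F}^4}\lesssim\beta_J^{1-d}+\frac1{\lambda_J\delta^2}.
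$$
The choice of $J$ gives $\delta^{-2}\le2^{J(1+\alpha d)}$, so the second term is at most $2^{J\alpha(d-1)}\le\beta_J^{1-d}$.

If $\alpha=0$, then $\beta_J^{1-d}=(J/\eta)^{(d-1)/2}$. If $\alpha>0$, then $\beta\asymp\sqrt\eta$ and $\beta_J^{1-d}\asymp\eta^{-(d-1)/2}2^{J\alpha(d-1)}$. In both cases the ratio is $O(\eta^{-(d-1)/2}L^*_\alpha(\delta))$. Chebyshev's inequality and Theorem 2 now give $L_{\mathcal F}(\delta)\asymp L_\alpha^*(\delta)$. ∎
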